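# An Exponential Lower Bound for Algorithm Hedging with Step-Size Updates at Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm hedging runs many variants of a first-order method on one linear program (LP) and keeps the first to finish. Its limit is an ensemble that contains the best parameter sequence for every instance. We show that this limit still needs exponentially many iterations when step sizes change only at restarts. For every $n$, we construct an LP with $O(n)$ variables and constraints, and data of polynomial bit length, on which the restarted primal–dual hybrid gradient method, started at the origin, needs more than $2^n$ iterations to come within a factor of two of every constraint and of the optimal value. The bound allows arbitrary relaxation parameters in $(0,2]$, Halpern weights, and restart times, and copying between variants. It also allows any primal and dual step sizes that obey the standard product condition, even if they are chosen with knowledge of the solution. In contrast, if points computed with different step sizes may be averaged, suitable step sizes and weights solve the same LP to any accuracy in $O(n)$ iterations.

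## 1 Introduction

We study the linear program

$$
\begin{array}{ll}\text{minimize}& q^Tx\\ \text{subject to}& Ax\le u,\quad x\ge0,\end{array}\tag{LP}
$$

with multiplier $y\ge 0$ for the constraint $Ax\le u$. One step of the primal–dual hybrid gradient (PDHG) method [4] maps $s=(x,y)$ to $\mathbf Fs=(x^+,y^+)$, where

$$
y^+=\big(y+\sigma(Ax-u)\big)_+,\qquad x^+=\big(x-\tau(q+A^T(2y^+-y))\big)_+ .\tag{1}
$$

The standard condition $\tau\sigma\|A\|^2\le1$ limits the product of the step sizes and leaves their ratio free. This ratio has a large effect on the run time, and no rule for choosing it is best on every instance.

Baicev, Park, McInerney, and Stellato [3] respond with *algorithm hedging*. They run an ensemble of variants as one batch on a GPU. The variants use different step-size rules, relaxation parameters, and acceleration schemes, and some of them copy each other's state. On LPs, every variant is built on the step (1).

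A larger ensemble can only lower the iteration count, so we ask how low it can go. With unlimited width, some variant follows the best parameter sequence for the instance. A lower bound must therefore hold for all sequences on one LP. The two usual kinds of lower bound do not go far in this setting.

**Slow progress at a fixed step size.** One kind exhibits a direction in which the iterates move slowly. Such a bound rests on a cap on the step length. On an LP there is no cap, since either of $\tau$ and $\sigma$ can be arbitrarily large.

**Lack of information.** The other kind shows that few matrix–vector products reveal little about $A$. Such a bound cannot exceed the dimension, because that many products reveal the whole matrix.

Both kinds leave open whether a perfect step-size rule solves every LP in a number of iterations polynomial in the dimension. We prove two results.

- *An exponential lower bound.* We construct an LP with $12n+13$ variables on which every restarted run from the origin needs more than $2^n$ iterations, provided that step sizes obey the product condition and change only at restarts (Theorem 2.1). The bound extends to ensembles of any size. After padding to dimension $O(n^2)$, it also survives matrix equilibration (Corollary 2.2).
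- *An exponential gain from averaging.* On the same LP, $24n+25$ steps reach any accuracy if each step may start from a suitable convex combination of earlier points (Theorem 4.1). Hence the obstacle is that a restart discards the history, and not that the steps are short.

### 1.1 Related work

**Lower bounds for first-order methods.** Applegate et al. [2] prove a condition-number lower bound for span-respecting primal–dual methods. Dereziński et al. [5] and Shamir [13] prove such bounds for all randomized matrix–vector methods on linear systems, and Diakonikolas and Kornowski [6] treat packing and covering LPs. These bounds cover more algorithms than ours, but are at most linear in the dimension.

The closest results restrict the algorithm, as we do. Baicev et al. [3, Theorem D.4] show that no restart rule improves their rate on unconstrained quadratic programs, where the quadratic term caps the primal step. Koubaa and Mareček [11, Theorem 1] show that PDHG with averaging needs $1/(\tau\delta)$ iterations to cross a plateau of slope $\delta$, with $\tau$ fixed. To our knowledge, no superpolynomial bound was known for LPs when the step-size ratio is unrestricted.

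**Choosing step sizes.** Xiong and Freund [15] analyze restarted PDHG with an optimized fixed ratio. Other work learns the parameters from data [12, 14]. Our bound applies to any learned policy that satisfies Definition 2.1. For gradient descent, mixing long and short steps can give large gains [1], and Kelner et al. [9] nest such steps recursively on problems with several scales. Our instance forces a similar nesting.

**Exponential examples.** The idea of an instance that makes a method solve a smaller copy twice goes back to Klee and Minty [10]. Gadgets that reset the lower bits of a counter appear in the bounds for strategy and policy iteration of Friedmann [8] and Fearnley [7]. We borrow both ideas. The new difficulty is that the algorithm picks a real number at every restart, so the proof must control a continuum of trajectories.

**Outline.** Section 2 gives the model, the instance, and the lower bound, which Section 3 proves. Section 4 treats averaging, and Section 5 concludes. Two technical proofs are in the appendices.

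## 2 A hard instance for every step-size rule

### 2.1 Restarted runs

**Definition 2.1 (Restarted run).** A *restarted run* is a sequence of outer iterations. Each has an anchor $s^0$ and its own step sizes $\tau,\sigma>0$ with $\tau\sigma\|A\|^2\le1$. Its iterates satisfy

$$
s^{k+1}\in\operatorname{conv}\{s^l,\ 2\mathbf Fs^l-s^l\mid 0\le l\le k\}.
$$

An *output* after $k+1$ evaluations of $\mathbf F$ is any point of $\operatorname{conv}\{\mathbf Fs^0,\dots,\mathbf Fs^k\}$. The first anchor is the origin. Every later anchor is an output of the preceding outer iteration.

All choices may depend on the instance in any way. The definition includes relaxation parameters in $(0,2]$, Halpern iteration with any weights, and restarts from the last or the average output. Restarting after every evaluation gives plain PDHG with new step sizes at every iteration. The lower bound also holds, with the same proof, if $\mathbf F$ updates and extrapolates $x$ first.

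### 2.2 The instance

Fix $n\ge1$, and set $N=2^n$, $d=12n+12$, and

$$
K=2^d,\quad Q=K^3,\quad M=Q^{2d},\quad \varepsilon=M^{-d-1},\quad \theta=\varepsilon^2,\quad \Omega=\theta^{-3},\quad \zeta=\Omega^{-d-1},\quad \delta=\zeta/M^3 .
$$

For $0\le i\le d$, let $b_i=M^i$ and $\omega_i=\Omega^{-i}$. We use the inequalities $K\ge\max\{2N,100d\}$, $M\ge K^6Q^d$, $\varepsilon\le M^{-2}$, and $\zeta\le\varepsilon\omega_d$ without comment.

Split $\{1,\dots,d\}$ into $2n+2$ *levels* of six consecutive indices. Level $k$ consists, in order, of

- three *reset* indices $6k-5$, $6k-4$, and $6k-3$,
- the *release* index $c_k=6k-2$,
- the *drive* index $p_k=6k-1$,
- the *flag* index $f_k=6k$.

The *targets* of a reset index are all indices in lower levels. The targets of $c_k$ are the reset indices of level $k$. For $0\le i\le d$ and $1\le j\le d$, define

$$
B_{ij}=\mathbf 1_{i=j}+L_{ij}+\varepsilon Q^j,\qquad
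L_{ij}=\begin{cases}Q^j& j\text{ is a target of }i,\\ -1& i\text{ is a drive index and }j\text{ is in a lower level},\\ 0&\text{otherwise.}\end{cases}
$$

The instance has variables $x\in\mathbf R^d$ and $x_{d+1}\in\mathbf R$:

$$
\begin{array}{ll}\text{minimize}&-\mathbf 1^Tx\\ \text{subject to}&\sqrt{\omega_i/b_i}\,(Bx)_i\le\sqrt{\omega_ib_i},\quad i=0,\dots,d,\\ &\delta^{-2}x_{d+1}\le1,\quad x\ge0,\quad x_{d+1}\ge0.\end{array}\tag{2}
$$

Every entry is a dyadic rational with $O(n^4)$ bits. Problem (2) has a solution (Lemma B.1), and we write $p^\star<0$ for its optimal value.

Informally, the objective pushes all variables up, and the multiplier of row $i$ pushes $x_i$ back. The row scales make the multipliers take effect in increasing order. The reset rows then push the lower levels to zero, and the dual step needed for the next row erases the lower multipliers. The release row turns the reset rows off, and the drive row pushes the lower levels up again, so they must be solved anew. The terms $\varepsilon Q^j$ prevent the run from protecting a multiplier by making it huge.

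### 2.3 Main result

**Theorem 2.1 (Exponential lower bound).** Consider a restarted run on (2) with at most $2^n$ outer iterations, each with at most $2^n$ evaluations of $\mathbf F$. Every output $(x,y)$ satisfies

$$
(Ax)_i>2u_i\ \text{ for some } i,\qquad\text{or}\qquad |q^Tx|\le2^{-n}|p^\star|.\tag{3}
$$

In particular, (3) holds for every output of the first $2^n$ evaluations.

We call a diagonal scaling rule *symmetric* if it depends only on the matrix and commutes with permutations of the rows and of the columns. Geometric mean, Ruiz, and Pock–Chambolle scaling are symmetric, and so are their compositions.

**Corollary 2.2 (Algorithm hedging).** Run [3, Algorithm 4] from the origin, with any number of variants and any step-size rules that act only at restarts.

(a) On (2) without scaling, every point tested for optimality in the first $2^n$ batched iterations satisfies (3).

(b) Problem (2) can be padded with fixed variables and free rows, to dimension $O(n^2)$, so that the same holds after any symmetric scaling rule.

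*Proof.* In the variables $(x,y)$, the step of [3] is (1) with $\sigma=\rho$ and $\tau=1/(\rho\lambda_A)$, where $\lambda_A\ge\|A\|^2$. Restart points and tested points are images under $\mathbf F$ [3, Theorem 3.1, Sections 3.5 and 5.2]. Synchronization copies the iterate together with its anchor and step size. Tracing a tested point backward through the copies therefore gives a restarted run, which proves (a).

For (b), let $A$ be $m\times m'$, indexed from zero. Let $\hat A$ be the square matrix of order $mm'$ with $\hat A_{ab}=h_{(a+b)\bmod mm'}$, where $h_{im'+j}=A_{ij}$. Its rows $im'$ and columns $j<m'$ form $A$. Fix the other variables at zero and leave the other rows free, so that their iterates stay zero. Shifting the rows and the columns cyclically in opposite directions preserves $\hat A$. A symmetric rule therefore returns two multiples of the identity. These only rescale $\tau$ and $\sigma$, and in the original variables $\tau\sigma\le\|\hat A\|^{-2}\le\|A\|^{-2}$. ∎

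**Scope.** The corollary does not cover the curvature rule of [3], which changes $\rho$ between restarts. It also excludes presolve and the bound-dependent limit on scaling factors in [3, Section 5.1]. Condition (3) measures each row against its own right-hand side. Since the rows of (2) have very different scales, a termination test with a fixed tolerance may accept a point that satisfies (3).

## 3 Lower-bound analysis

We first replace each outer iteration by a simpler move. We then show that the multipliers of a level become large in a fixed order, and that they erase the levels below as they do so. A recursion over the levels completes the proof.

### 3.1 Moves

The variable $x_{d+1}$ and its multiplier stay zero, and we drop them. They ensure that $\tau\sigma\le\delta^4$. Let

$$
\nu_i=\sqrt{\omega_i/b_i}\;y_i,\qquad g(\nu)=\mathbf 1-B^T\nu,\qquad v_i(x)=(Bx)_i/b_i-1 .
$$

The step (1) reads $\nu_i^+=(\nu_i+\sigma\omega_iv_i(x))_+$ and $x^+=(x+\tau g(2\nu^+-\nu))_+$. With $X=1+\|x\|_1$ and $Y=1+\|\nu\|_1$, we have $|v_i|\le X$ and $|g_j|\le2Q^dY$.

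**Definition 3.1 (Move).** A *move* takes $(x,\nu)\ge0$ to

$$
x^+=(x+\tau\hat g+e)_+,\qquad \nu^+=(\nu+\sigma\hat v+e')_+,
$$

where $\tau,\sigma\ge0$ satisfy $\tau\sigma=0$, and

$$
\hat g_j=\kappa_jg_j(\nu),\quad \hat v_i=\kappa_i'\omega_iv_i(x),\quad \kappa_j,\kappa_i'\in[1,K],\quad \|e\|_\infty\le\delta(X+\tau Y),\quad\|e'\|_\infty\le\delta(Y+\sigma X).
$$

**Lemma 3.1 (Outer iterations are moves).** In an outer iteration with at most $N$ evaluations, every output is obtained from the anchor by one move.

Appendix A gives the proof. From now on we fix a sequence of at most $N$ moves from the origin. Move $t$ takes $(x^t,\nu^t)$ to $(x^{t+1},\nu^{t+1})$, and all times lie within this sequence.

A *test* is a linear form in $x$, or in $\nu$, with one coefficient equal to $1$, all others nonpositive, and $\ell_1$ norm at most $M$. Let $\eta_t=2M\delta t\le\zeta$. For a primal test $\varphi$ and a dual test $\chi$, we define the *excess* and the *drift* as

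$$
\begin{aligned}
[\varphi]_t&=(\varphi(x^t)-\eta_tX_t)_+,& \dot\varphi_t&=\varphi(\hat g^t)+\zeta Y_t,\\
[\chi]_t&=(\chi(\nu^t)-\eta_tY_t)_+,& \dot\chi_t&=\chi(\hat v^t)+\zeta X_t .
\end{aligned}
$$

The *dual clock* between times $t\le t'$ is $C(t,t')=\sum_{t\le s<t'}\sigma_sX_s$. The next lemma absorbs all error terms.

**Lemma 3.2 (Evolution of the excess).** For all tests,

$$
[\varphi]_{t+1}\le([\varphi]_t+\tau_t\dot\varphi_t)_+,\qquad[\chi]_{t+1}\le([\chi]_t+\sigma_t\dot\chi_t)_+ .\tag{4}
$$

For all $i$ and $t\le t'$,

$$
|\nu_i^{t'}-\nu_i^t|\le2K\omega_i\,C(t,t')+\zeta\min\{Y_t,Y_{t'}\}.\tag{5}
$$

*Proof.* Let $\Delta=\tau\hat g+e$. The signs of the coefficients give $\varphi(x^+)\le(\varphi(x+\Delta))_+$. Also, $\varphi(e)\le M\delta(X+\tau Y)$ and $|X^+-X|\le\|\Delta\|_1\le M(\delta X+\tau Y)$. Hence

$$
\varphi(x+\Delta)-\eta_{t+1}X^+\le\varphi(x)-\eta_tX+\tau\varphi(\hat g)+M\delta(\eta_{t+1}-1)X+M(\delta+\eta_{t+1})\tau Y .
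$$

Since $\eta_{t+1}\le1$ and $M(\delta+\eta_{t+1})\le\zeta$, the primal part of (4) follows. The dual part is proved in the same way.

For (5), write $C=C(t,t')$. Summing $|Y_{s+1}-Y_s|\le M(\delta Y_s+\sigma_sX_s)$ shows that the extreme values of $Y$ on $[t,t']$ satisfy $Y_{\max}\le2Y_{\min}+2MC$. The change in $\nu_i$ is at most $K\omega_iC+\delta C+N\delta Y_{\max}$, which gives (5). ∎

### 3.2 Drift estimates

For $1\le i\le d$, define the dual test

$$
\chi_i(\nu)=\nu_i-K^{-2}\sum_{0\le l<i}(\omega_i/\omega_l)\,\nu_l .
$$

At time $t$, we call index $i$

- *active* if $\nu_i^t\ge\theta Y_t$, and *inactive* otherwise,
- *asleep* if $[\chi_i]_t=0$,
- *clear* if it is asleep and $[x_i]_t=0$.

A level is clear if all its indices are. Since

$$
[\chi_i]_t\ge\nu_i^t-Y_t/\Omega,\tag{6}
$$

an index that is asleep is inactive.

Let $S_i=\sum_{1\le j<i}x_j/b_j$ and $\Lambda=\varepsilon\sum_jQ^jx_j$. Then $v_0=\Lambda-1$. For $i\ge1$, we have $v_i=(x_i+(Lx)_i+\Lambda)/b_i-1$ with $|(Lx)_i|/b_i\le Q^dS_i/M$. Hence, for $i\ge1$, $x\ge0$, and all $\kappa'_l\in[1,K]$,

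$$
\sum_{0\le l<i}\kappa_l'v_l\ge \frac{S_i}{2}+\Lambda-dK,\qquad \kappa_i'v_i\le \frac{Kx_i}{b_i}+\frac{KQ^d}{M}(S_i+\Lambda)-1 .\tag{7}
$$

**Lemma 3.3 (Dual drift).** The drift of $\chi_i$ is at most $2K\omega_iX_t$. It is at most $-\varepsilon\omega_iX_t$ if some test $\varphi=x_i-\sum_{j<i}\beta_jx_j$ with $0\le\beta_j\le2K^2$ has $[\varphi]_t\le b_i/(4K)$.

*Proof.* By (7),

$$
\frac{\chi_i(\hat v)}{\omega_i}\le \frac{Kx_i}{b_i}-\frac{S_i}{4K^2}-\frac{\Lambda}{2K^2}-\frac12,
$$

which gives the first claim. In the second case, $Kx_i/b_i\le1/4+2K^3S_i/M+\zeta X$. Since $\Lambda\ge\varepsilon K^3\|x\|_1$, the right-hand side above is at most $-2\varepsilon X$. Adding $\zeta X\le\varepsilon\omega_iX$ to $\chi_i(\hat v)$ gives the second claim. ∎

For the primal drift, define

$$
D_k=1+\sum_{k'>k}\nu_{p_{k'}},\qquad H_k=\varepsilon(Y-1)+\sum_{i>6k,\ i\text{ reset}}\nu_i,\qquad P_k=D_k+H_k\ge\varepsilon Y .
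$$

For $j$ in level $k$,

$$
g_j=D_k-Q^jH_k-\nu_j-Q^j\nu_{c_k}\mathbf 1_{j\text{ reset}} .\tag{8}
$$

**Lemma 3.4 (Primal drift).**

(a) Let $j<i$ lie in level $k$. If $j$ is a reset index, suppose that $c_k$ is inactive. Then the drift of $x_i-2Kx_j$ is at most $2K^2\nu_j-P_k/2$. This is negative if $j$ is inactive.

(b) Let $k\ge2$, and suppose that $f_{k-1}$ and the reset indices of level $k$ are inactive. Then the tests $x_i-2Kx_{f_{k-1}}$, for $i$ a reset index of level $k$, have nonpositive drift. So does $x_{f_k}-2Kx_{p_k}-2K^2x_{f_{k-1}}$.

*Proof.* For $i,j$ in level $k$ and $f=f_{k-1}$, equation (8) gives

$$
\begin{aligned}
\hat g_i&\le KD_k-Q^iH_k,\\
\hat g_j&\ge D_k-KQ^jH_k-K\nu_j-KQ^j\nu_{c_k}\mathbf 1_{j\text{ reset}},\\
\hat g_f&\ge D_k+\nu_{p_k}-KQ^fH_{k-1}-K\nu_f .
\end{aligned}
$$

Here $H_{k-1}-H_k$ is the sum of the reset multipliers of level $k$. Substitute these bounds into each test. The coefficients of $D_k$ and $H_k$ are then at most $-1$, and in the last test the two terms in $\nu_{p_k}$ cancel. Apart from $2K^2\nu_j$ in (a), at most four multipliers remain. They are inactive and have coefficients at most $2K^3Q^d$. Together with $\zeta Y$, they contribute at most $\varepsilon Y/2\le P_k/2$. ∎

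### 3.3 Order of activation

When level $k$ is clear at a time $t_0$, we write $t_i$ for the first time after $t_0$ at which its index $i$ is active. We set $t_i=\infty$ if there is none.

**Lemma 3.5 (Order).** Suppose that level $k$ is clear at $t_0$, and let $j<i$ lie in this level. At every time in $[t_0,t_j]$, index $i$ is asleep and $x_i-2Kx_j$ has zero excess. In particular, $t_i<\infty$ implies $t_j<t_i$.

*Proof.* Fix $j$ and use induction on time, for all $i>j$ in the level at once. The claim holds at $t_0$. If it holds at $t<t_j$, then $j$ and all later indices of the level are inactive. By Lemmas 3.3 and 3.4(a), the tests $\chi_i$ and $x_i-2Kx_j$ have nonpositive drift. By (4), their excesses stay zero. ∎

**Lemma 3.6 (Dependence on the lower flag).** Let $k\ge2$. Suppose that the reset indices of level $k$ are clear at time $z$, and that $f_{k-1}$ is inactive on $[z,t)$.

(a) These reset indices are asleep on $[z,t]$.

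(b) If also $f_k$ is asleep at $z$ and $[x_{f_k}-2Kx_{p_k}]_z=0$, then $f_k$ is asleep on $[z,t]$.

*Proof.* For each reset index $i$ of level $k$, the tests $\chi_i$ and $x_i-2Kx_{f_{k-1}}$ have zero excess at $z$. At any time in $[z,t)$ at which all these excesses are zero, Lemmas 3.3 and 3.4(b) make all their drifts nonpositive. Induction gives (a). For (b), add the tests $\chi_{f_k}$ and $x_{f_k}-2Kx_{p_k}-2K^2x_{f_{k-1}}$ to the same induction. ∎

### 3.4 Resets cannot be avoided

The next lemma is the core of the proof. A run may overshoot, or try to stop a variable exactly at its constraint. We show that no such choice saves the multipliers of the targets.

**Lemma 3.7 (Forced reset).** Suppose that level $k$ is clear at $t_0$. Let $r$ be one of its first four indices, with $t_{r+1}<\infty$. Set $t_-=t_0$ if $r$ is the first index, and $t_-=t_{r-1}$ otherwise. Then there is a time $z\in(t_r,t_{r+1}]$ with the following properties.

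(a) Every target of $r$ in level $k$ or $k-1$ is clear at $z$.

(b) If $k\ge3$ and $p_{k-1}$ is inactive on $[t_-,z)$, every target of $r$ in level $k-2$ is clear at $z$.

*Proof.* We proceed in five steps.

*Step 1: a long primal move.* Let $\varphi=x_{r+1}-2Kx_r$. By Lemma 3.5, at time $t_r$ index $r+1$ is asleep and $\varphi$ has zero excess. By Lemma 3.3, index $r+1$ stays asleep up to and including the first time at which $[\varphi]>b_{r+1}/(4K)$. That time therefore exists and precedes $t_{r+1}$.

There are at most $N\le K$ moves. Hence some move $s\in[t_r,t_{r+1})$, with $r+1$ asleep at $s$, raises $[\varphi]$ by at least $b_{r+1}/(4K^2)$. Let $\mu=\nu_r^s$. Lemma 3.4(a) gives $\tau_s(2K^2\mu-P_k/2)\ge b_{r+1}/(4K^2)$. Thus $\sigma_s=0$ and, at time $s$,

$$
D_k\le4K^2\mu,\qquad Y_s\le P_k/\varepsilon\le\mu/\theta,\qquad\tau_s\mu\ge b_{r+1}/(8K^4).\tag{9}
$$

*Step 2: a window around the move.* Let $\Gamma=\mu/(8K\omega_r)$. If the dual clock between $s$ and a time $t$ is less than $\Gamma$, then (5) and (9) give

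$$
|\nu_i^t-\nu_i^s|\le\mu/2\quad\text{for all }i\ge r.\tag{10}
$$

Index $r$ is asleep at $t_-$, while $[\chi_r]_s\ge\mu/2$ by (6) and (9). The first claim of Lemma 3.3 then gives $C(t_-,s)\ge\Gamma$.

We also have $C(s,t_{r+1})\ge\Gamma$. Otherwise, at $t=t_{r+1}$, (10) gives $Y_t\ge\mu/2$, and (5) and (6) give

$$
\nu_{r+1}^t\le Y_s/\Omega+\mu/(4\Omega)+\zeta Y_s\le3\theta^2\mu<\theta Y_t,
$$

although $r+1$ is active at $t$.

Let $s_0\ge t_-$ be the last time with $C(s_0,s)\ge\Gamma$. Let $z\le t_{r+1}$ be the first time with $C(s,z)\ge\Gamma$. Then $\sigma_{s_0}>0$, so $\tau_{s_0}=0$, and (10) holds for $s_0<t<z$.

*Step 3: the targets fall throughout the window.* Let $j$ be a target as in (a) or (b), and let $s_0<t<z$. Index $p_k$ is inactive at $t$ by Lemma 3.5, and in case (b) so is $p_{k-1}$. By (9) and (10), $D_k\le5K^2\mu$ and $\nu_r\ge\mu/2$ at time $t$. Hence (8) gives

$$
g_j\le D_k+2\theta Y-Q\varepsilon(Y-1)-Q\nu_r\le2D_k-Q\nu_r-\varepsilon Y\le-\mu-\varepsilon Y .
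$$

The drift of the test $x_j$ is therefore at most $-\mu$. So $[x_j]$ is nonincreasing on $[s_0,z]$, and $[x_j]_{s+1}\le([x_j]_s-\tau_s\mu)_+$.

*Step 4: the targets reach zero excess.* We claim that $[x_j]_s<4dKb_j$. Suppose not. Then $S_r\ge4dK$ on $[s_0,s]$ by Step 3, and (7) gives $\sum_{l<r}\kappa_l'v_l\ge dK+\Lambda\ge\varepsilon X$. On this interval, the dual test

$$
\chi(\nu)=\nu_r-\theta^{-1}\sum_{0\le l<r}(\omega_r/\omega_l)\,\nu_l
$$

has drift at most $(K+1-1/\varepsilon)\omega_rX\le-18K\omega_rX$. With $C=C(s_0,s)\ge\Gamma$, (5) gives

$$
[\chi]_{s_0}\le\nu_r^{s_0}\le2\mu+2K\omega_rC\le18K\omega_rC .
$$

Hence $[\chi]_s=0$ by (4). This implies $\mu\le(\theta^2+\zeta)Y_s\le2\theta\mu$, a contradiction.

Since $j\le r-1$, (9) gives $4dKb_j\le\tau_s\mu$. By Step 3, $[x_j]$ is zero on $[s+1,z]$.

*Step 5: the multipliers are erased.* By Lemma 3.3, the drift of $\chi_j$ is at most $-\varepsilon\omega_jX$ on $[s+1,z)$. Since $\sigma_s=0$ and $\omega_j\ge\Omega\omega_r$,

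$$
[\chi_j]_z\le(Y_s-\varepsilon\omega_j\Gamma)_+\le\big(\mu/\theta-\varepsilon\Omega\mu/(8K)\big)_+=0 .
$$

Hence $j$ is clear at $z$. ∎

### 3.5 The recursion

A *pass* of level $k$ is a finite interval $[t_0,t_{f_k}]$ such that level $k$ is clear at $t_0$. Every pass has length at least one.

**Proposition 3.8 (Doubling).** For $k\ge3$, every pass of level $k$ contains two disjoint passes of level $k-2$.

*Proof.* Consider first a pass of any level $k\ge2$. Let $z_1<z_2<z_3<z_4$ be the times that Lemma 3.7 gives for its first four indices. Level $k-1$ is clear at $z_1$ and at $z_3$. The pass has two further properties.

(i) *Index $f_{k-1}$ is active at some time in $[t_0,z_1)$.* The first reset index is active before $z_1$, so this follows from Lemma 3.6(a).

(ii) *A pass of level $k-1$ starts at $z_3$ and ends before $t_{f_k}$.* The reset indices of level $k$ are clear at $z_4$. Since $z_4\le t_{p_k}$, Lemma 3.5 gives the extra hypotheses of Lemma 3.6(b) at $z_4$. Hence $f_{k-1}$ is active at some time in $[z_4,t_{f_k})$.

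Now let $k\ge3$. We claim that level $k-2$ is clear at some time $z\in(z_1,z_3]$. If $p_{k-1}$ is inactive on $[z_1,z_3)$, apply Lemma 3.7(b) to the third reset index, for which $t_-\ge z_1$, and take $z=z_3$. Otherwise, level $k-1$ is clear at $z_1$ and its drive index is active before $z_3$. By Lemma 3.5, so is its second index. Lemma 3.7(a), applied to the first index of level $k-1$, then gives $z$.

Finally, apply (i) and (ii) to the pass of level $k-1$ that starts at $z_3$. By (i), index $f_{k-2}$ is active at some time $t'\ge z_3$, so the pass of level $k-2$ that starts at $z$ ends by $t'$. By (ii), a second pass of level $k-2$ starts after $t'$ and ends before $t_{f_k}$. ∎

*Proof of Theorem 2.1.* By Lemma 3.1, every output is reached from the origin by at most $N$ moves. All levels are clear at time $0$. By Proposition 3.8, a pass of level $2n+1$ has length at least $N$, so $f_{2n+1}$ is inactive at all times before $N$. By Lemmas 3.6(a) and 3.5, no index of the top level is ever active, and

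$$
x_d\le2Kx_{d-1}+\zeta X
$$

holds at all times.

Suppose that the output satisfies $Ax\le2u$, so that $v_l\le1$ for all $l$. Then (7) with $\kappa'_l=1$ gives $S_d\le K^2$, and hence $\sum_{j<d}x_j\le K^2M^{d-1}$. Together with the bound on $x_d$, this gives $\|x\|_1\le4K^3M^{d-1}$. The point with $x_d=M^d/2$ and all other entries zero is feasible, so $|p^\star|\ge M^d/2$. Therefore $|q^Tx|\le(8K^3/M)|p^\star|\le2^{-n}|p^\star|$. ∎

## 4 Averaging across step sizes

A restarted run averages only points of one outer iteration, and synchronization replaces one state by another. We now allow averages of all earlier points. Fix $\lambda_A\ge\|A\|^2$, and let $\mathbf F_\rho$ be the step (1) with $\sigma=\rho$ and $\tau=1/(\rho\lambda_A)$. An *averaged run* of length $T$ is a sequence

$$
s^0=0,\qquad s^{k+1}=\mathbf F_{\rho_k}\bar s^k,\qquad\bar s^k\in\operatorname{conv}\{s^0,\dots,s^k\},\qquad k=0,\dots,T-1 .
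$$

**Theorem 4.1 (Linear length with averaging).** For every tolerance, there is an averaged run on (2), of length $2d+1=24n+25$, whose convex hull comes within that tolerance of a primal–dual solution. Its step sizes and weights depend on the instance and on the tolerance.

*Proof.* We use the variables $(x,\nu)$. Call a convex cone of nonnegative points *$T$-attainable* if each of its finite subsets can be approximated arbitrarily well within the hull of one averaged run of length $T$. The cone $\{0\}$ is $0$-attainable.

Suppose that a $T$-attainable cone contains $s=(x,\nu)$. By (1),

$$
\lim_{\rho\to0}\tau^{-1}\mathbf F_\rho s=\big(g(\nu)_+,\,0\big),\qquad\lim_{\rho\to\infty}\sigma^{-1}\mathbf F_\rho s=\big(0,\,(\omega_iv_i(x)_+)_i\big).
$$

Both limits are continuous in $s$. Giving the new point the weight $\gamma/\tau$ or $\gamma/\sigma$ in a convex combination adds, in the limit, $\gamma$ times the corresponding direction. Hence adding either direction as a generator gives a $(T+1)$-attainable cone.

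Let $\mathbf e_i$ denote the unit vectors. Suppose that the cone contains $(0,\mathbf e_i)$ for $1\le i<j$, and take $\nu=\sum_{1\le i<j}2^{j-1-i}\mathbf e_i$. For $i<j$, we have $g_i\le1+\sum_{l>i}\nu_l-\nu_i=0$. For $i\ge j$, we have $g_i=1-\varepsilon Q^i\|\nu\|_1\in[1/2,1]$. One step therefore adds the point $(x,0)$ with $x=4b_j\,g(\nu)_+$. At this point $\Lambda<1$, and

$$
(Bx)_i=\Lambda<b_i\ \ (i<j),\qquad(Bx)_j\ge2b_j,\qquad(Bx)_i\le4b_j(1+dQ^d)+1<b_i\ \ (i>j).
$$

Only row $j$ is violated, so a second step adds $(0,\mathbf e_j)$.

After $2d$ steps, the cone contains every $(0,\nu)$ with $\nu\ge0$ and $\nu_0=0$. Let $(x^\star,\nu^\star)$ and $I$ be as in Lemma B.1. For small $\gamma>0$, the vector $\nu$ supported on $I$ with $\nu_I=\nu_I^\star-\gamma B_{II}^{-T}x_I^\star$ is nonnegative and satisfies $g(\nu)_+=\gamma x^\star$. One more step adds $(x^\star,0)$, and the cone then contains $(x^\star,\nu^\star)$. ∎

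## 5 Conclusion

We constructed an LP on which restarted PDHG from the origin needs exponentially many iterations for every admissible choice of step sizes at restarts, relaxation parameters, anchoring weights, and restart times. Within this class, neither a larger ensemble nor a better step-size rule gives a polynomial iteration bound. On the same LP, averaging points computed with different step sizes reduces the count to linear.

Two questions remain open. The first is whether averaged runs of polynomial length exist on every LP. The second is whether the lower bound persists when the step size may change between restarts but only one anchor is kept.

## A Outer iterations are moves

*Proof of Lemma 3.1.* Let $(x,\nu)$ be the anchor, with sizes $X$ and $Y$.

*Step 1: one coordinate.* Let $z^l$ be a coordinate of $s^l$, so that $z^0\ge0$. The same coordinate of $\mathbf Fs^l$ is $(z^l+h_l)_+$ for some increment $h_l$, and that of $2\mathbf Fs^l-s^l$ is $\max\{z^l+2h_l,-z^l\}$. If all increments lie in $[\underline h,\overline h]$, induction gives

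$$
z^k\ge z^0+2k\min\{\underline h,0\},\qquad|z^k|\le z^0+2k\max\{\overline h,0\}.
$$

Since $2k+1\le K$, the number $z^k+h_k-z^0$ lies in the interval $\{\kappa h\mid\kappa\in[1,K],\ h\in[\underline h,\overline h]\}$. Hence this coordinate of every output equals $(z^0+\kappa h)_+$ for some such $\kappa$ and $h$. Moreover, in this coordinate all iterates and their images stay within $K\max_l|h_l|$ of $z^0$.

*Step 2: the increments are nearly constant.* Let $a$ and $a'$ be the largest $\ell_1$ distances from the anchor, in the primal and in the dual block, over all iterates and their images. The increments evaluate $g$ within distance $3a'$ of $\nu$, and $v$ within distance $3a$ of $x$. In the $\ell_1$ norm, each $g_j$ is $M$-Lipschitz and each $v_i$ is $1$-Lipschitz. Step 1 therefore gives

$$
a\le M^2\tau(Y+a'),\qquad a'\le M^2\sigma(X+a).
$$

Since $M^4\tau\sigma\le1/2$, it follows that $X+a\le2M^2(X+\tau Y)$ and $Y+a'\le2M^2(Y+\sigma X)$.

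Each primal increment differs from $\tau g_j(\nu)$ by at most $3M\tau a'$. Hence the primal output is $(x+\tau\hat g+e)_+$ with

$$
\|e\|_\infty\le3KM\tau a'\le M^6\tau\sigma(X+\tau Y)\le\delta^2(X+\tau Y).
$$

In the same way, the dual output is $(\nu+\sigma\hat v+e')_+$ with $\|e'\|_\infty\le\delta^2(Y+\sigma X)$.

*Step 3: one block barely moves.* We have $(\tau Y/X)(\sigma X/Y)\le\delta^4$, so one factor is at most $\delta^2$. If $\tau Y\le\delta^2X$, then $\|\tau\hat g+e\|_\infty\le(KM+2)\delta^2X\le\delta X$. We absorb $\tau\hat g$ into $e$ and replace $\tau$ by zero. If $\sigma X\le\delta^2Y$, we do the same in the dual block. ∎

## B Solution of the hard instance

**Lemma B.1.** Let $I$ be the set of release, drive, and flag indices. Let $x^\star$ and $\nu^\star$ vanish outside $I$, with $x_I^\star=B_{II}^{-1}b_I$ and $\nu_I^\star=B_{II}^{-T}\mathbf 1$. Then $x_I^\star>0$ and $\nu_I^\star>0$, and the entries of $g(\nu^\star)$ and $v(x^\star)$ outside $I$ are negative. Hence $(x^\star,\nu^\star)$ gives a primal–dual solution of (2).

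*Proof.* Let $E$ be the identity plus $L_{II}$. This matrix is unit lower triangular, with entries $0$ or $-1$ below the diagonal. Its inverse is therefore unit lower triangular with entries in $[0,K]$. The entries of $B_{II}-E$ are at most $\varepsilon Q^d$, so a Neumann series gives

$$
\|B_{II}^{-1}-E^{-1}\|_\infty\le2d^3K^2Q^d\varepsilon\le1/(4dM^d).
$$

For $j\in I$, it follows that $0<x_j^\star\le2b_j$ and $3/4\le\nu_j^\star\le2dK$.

For a row $i\notin I$, we get $v_i(x^\star)\le4dQ^d/M-1<0$. For a reset index $j$ of level $k$, the equation $g_{c_k}=0$ and (8) give $D_k\le\nu_{c_k}^\star+1$. Hence $g_j\le D_k-Q\nu_{c_k}^\star<0$. Since $g_I(\nu^\star)=0$ and $v_I(x^\star)=0$, the pair is feasible and complementary. ∎
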